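\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{enumerate}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\def\ci{\perp\!\!\!\perp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Hidden conditional independence and polynomial identities\\
for max-stable densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider two disjoint subvectors of a simple max-stable random vector with a
density. We prove that they are independent if and only if their conditional
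density, given the other components, almost surely satisfies some non-trivial
polynomial identity. Equivalently, they become conditionally independent when
a hidden variable with finitely many states is added to the conditioning. This
turns a theorem of Papastathopoulos and Strokorb into a characterization, which
extends to interactions of every order. For positive densities we also bound
from below the error of approximating dependent subvectors with $N$ hidden
states, and we determine all max-stable products of pair potentials.
\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Conditional independence} is the most familiar way to assemble a
multivariate law from smaller pieces \citep{daw79,lau96}, but there are others.
Latent class models require it only after conditioning on a further, hidden
variable, and hierarchical log-linear models exclude only interactions of high
order. A basic observation of algebraic statistics is that all these structures
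impose \emph{polynomial identities} on the values of a density \citep{dss09}.
For instance, let $g$ be the conditional density of two random vectors given a
third. Under conditional independence the matrices $(g(u_i,v_j))_{i,j}$ have
vanishing minors of order $2$. With a hidden variable that takes $N$ values,
their minors of order $N+1$ vanish.

We ask which of these structures can occur in \emph{max-stable} laws, the limit
laws of normalized componentwise maxima. Let $I$ be a finite set and write
$x_A=(x_i)_{i\in A}$ for $A\subset I$. A random vector $X=(X_i)_{i\in I}$ is
\emph{simple max-stable} if $\PP(X_i\le s)=e^{-1/s}$ for $s>0$ and
\begin{align*}
\PP(X\le x)=e^{-V(x)},\qquad V(x)=\Lambda(y\not\le x),\qquad x\in(0,\infty)^I,
\end{align*}
where the \emph{exponent measure} $\Lambda$ on $[0,\infty)^I\setminus\{0\}$
satisfies $\Lambda(t\,\cdot)=t^{-1}\Lambda(\cdot)$ for $t>0$ \citep{res08}. A
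non-empty set $F\subset I$ is called an \emph{extreme direction} if $\Lambda$
charges the face $\{y: y_i>0\Leftrightarrow i\in F\}$. For disjoint $A$ and $B$
we have
\begin{align}\label{eq:indep}
X_A\ci X_B\quad\Leftrightarrow\quad
\text{no extreme direction meets both $A$ and $B$,}
\end{align}
because the joint distribution function of $X_A$ and $X_B$, divided by the
product of the two marginal ones, equals
$\exp\Lambda(y_A\not\le x_A,\,y_B\not\le x_B)$.

\citet{ps16} proved that $X_A\ci X_B\mid X_{I\setminus(A\cup B)}$ implies
$X_A\ci X_B$ whenever $X$ has a positive continuous density. Later work has
mostly gone around this obstruction. One route leads to max-linear models, which
in general have no density \citep{gk18,aklt22}. Another defines conditional
independence for $\Lambda$ in place of $X$ \citep{eh20,eis22}; the polynomial
constraints that this notion imposes on H\"usler--Reiss parameters are studied
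by \citet{acgr26}. None of these results says whether the density of $X$ itself
can have one of the weaker structures above. The next example shows that it
sometimes does.

\begin{example}\label{ex:chain}
Let $I=\{1,2,3\}$ and
\begin{align*}
V(x)=\tfrac12\sum_{i=1,2}\Big\{x_i^{-1}+\big(x_i^{-2}+x_3^{-2}\big)^{1/2}\Big\}.
\end{align*}
Then $X$ has a positive continuous density and $X_1\ci X_2$. Differentiation in
$x_3$ gives
\begin{align*}
\PP(X_1\le x_1,X_2\le x_2\mid X_3=z)
=\psi_z(x_1)\,\psi_z(x_2)\,\{\gamma(x_1/z)+\gamma(x_2/z)\}
\end{align*}
with a positive function $\psi_z$ and $\gamma(s)=(1+s^{-2})^{-1/2}$. This kernel
has rank exactly two. So $X_1\ci X_2\mid X_3$ fails, but all minors of order
three vanish.
\end{example}

Our main result says that the independence of $X_1$ and $X_2$ is the only
possible reason for such an identity. To state it, let $A_1,\dots,A_k$ be
disjoint non-empty subsets of $I$ and put $E_i=(0,\infty)^{A_i}$. An
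\emph{$n$-grid} $u$ consists of $n$ points $u_{i,1},\dots,u_{i,n}$ in each
$E_i$. Its \emph{nodes} are the points $u_r=(u_{1,r_1},\dots,u_{k,r_k})$,
$r\in\{1,\dots,n\}^k$. For a measurable function $g$ on
$E_1\times\dots\times E_k$, let $g[u]$ be the table of the $n^k$ values
$g(u_r)$. We say that $g$ \emph{satisfies a polynomial identity} if there are an
$n$ and a non-zero real polynomial $Q$ in $n^k$ variables such that
\begin{align*}
Q(g[u])=0\qquad\text{for almost every $n$-grid $u$.}
\end{align*}
Densities and null sets refer to Lebesgue measure, and a density is
\emph{positive} if it is positive almost everywhere on $(0,\infty)^I$. The space
$(0,\infty)^\emptyset$ is a single point of measure one.

\begin{theorem}\label{thm:main}
Let $X=(X_i)_{i\in I}$ be simple max-stable with a density $f$. Let
$A_1,\dots,A_k$, $k\ge2$, be disjoint non-empty subsets of $I$ and
$C=I\setminus\bigcup_iA_i$. The following are equivalent.
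\begin{enumerate}[(i)]
\item No extreme direction meets all of $A_1,\dots,A_k$.
\item There are finitely many non-negative measurable functions $g_{\ell,i}$
with
\begin{align*}
f(x)=\sum_{\ell=1}^N\prod_{i=1}^k g_{\ell,i}(x_{I\setminus A_i})
\qquad\text{almost everywhere.}
\end{align*}
\item With probability one, the conditional density $f(\,\cdot\mid X_C)$ of
$(X_{A_1},\dots,X_{A_k})$ satisfies a polynomial identity, where $n$ and $Q$
may depend on the value of $X_C$.
\end{enumerate}
If $f$ is positive and (i) fails, then with probability one
$f(\,\cdot\mid X_C)$ satisfies no polynomial identity.
\end{theorem}

We postpone the proof to Section~\ref{sec:proofs} and first discuss the scope of
the theorem and two complements.

(a) For $k=2$, condition (i) means $X_{A_1}\ci X_{A_2}$ by \eqref{eq:indep}. The
theorem of \citet{ps16} is the implication (iii)$\Rightarrow$(i) for one
polynomial, the $2\times2$ determinant, and for positive continuous $f$.
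Theorem~\ref{thm:main} admits every polynomial, and this is what makes the
converse true. We retain their idea of comparing exponential and polynomial
growth along a ray. The new step is to show that $V$ takes rationally
independent values on almost every grid in a suitable region, so that the
exponentials cannot cancel in any polynomial.

(b) Hidden variables with finitely many states do not get around the
obstruction. Such variables are allowed to live on an extension of the
probability space.

\begin{corollary}\label{cor:hidden}
In the setting of Theorem~\ref{thm:main}, the subvectors $X_{A_1},\dots,X_{A_k}$
are independent if and only if they are conditionally independent given
$(X_C,L)$ for some random variable $L$ with finitely many values. In that case
$k^{|C|}$ values suffice.
\end{corollary}

For two subvectors, the least number of hidden states is therefore either at
most $2^{|C|}$ or infinite. The bound is attained by $|C|$ independent copies of
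Example~\ref{ex:chain}, since ranks multiply under tensor products.

(c) The case of general $k$ identifies the extreme directions as the interaction
structure that remains when finite mixtures are allowed. The mixture components
need not be max-stable.

\begin{corollary}\label{cor:gibbs}
Let $X$ be simple max-stable with a density $f$, and let $K_1,\dots,K_p$ be
subsets of $I$ with union $I$. Then $f$ is a finite mixture of densities of the
form $\prod_{s=1}^p\phi_s(x_{K_s})$ if and only if every extreme direction is
contained in some $K_s$.
\end{corollary}

(d) For positive densities, the obstruction in Corollary~\ref{cor:hidden} has a
quantitative form. We do not claim that the exponent $2$ is optimal.

\begin{theorem}\label{thm:quant}
Let $X$ be simple max-stable with a positive density. Let $A,B\subset I$ be
disjoint, $C=I\setminus(A\cup B)$, and suppose that $X_A$ and $X_B$ are not
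independent. There is a constant $c>0$, depending only on $A$, $B$ and the law
of $X$, with the following property. If $Y=(Y_i)_{i\in I}$ is any random vector
such that $Y_A\ci Y_B\mid(Y_C,L)$ for some $L$ with at most $N$ values, then
\begin{align*}
\sup_{E\text{ Borel}}\,|\PP(X\in E)-\PP(Y\in E)|\ \ge\ \exp(-cN^2).
\end{align*}
\end{theorem}

(e) By Corollary~\ref{cor:gibbs}, $f$ is a finite mixture of products of pair
potentials exactly when all extreme directions have at most two elements.
Without mixing, only the trivial cases are left.

\begin{theorem}\label{thm:pairs}
Let $X$ be simple max-stable with a positive density $f$, and let $|I|\ge2$.
Then $f(x)=\prod_{\{i,j\}}\phi_{ij}(x_i,x_j)$ almost everywhere for some
non-negative measurable functions $\phi_{ij}$ if and only if $X$ splits into
independent subvectors of dimension at most two.
\end{theorem}

Multivariate Pareto laws behave differently, since the H\"usler--Reiss family is
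a pairwise interaction model there \citep{lal23}. We leave open the analogue of
Theorem~\ref{thm:pairs} for potentials of higher order, for which
Corollary~\ref{cor:gibbs} gives a necessary condition.

(f) The density cannot be dropped from Corollary~\ref{cor:hidden}, by
\citet[Example~2]{ps16}. Nor can ``finitely many'' be replaced by ``countably
many''. Indeed, every continuous density is the increasing limit of its lower
dyadic step functions, and hence a countable mixture of uniform laws on cubes.

\begin{example}\label{ex:models}
In the logistic, Dirichlet and H\"usler--Reiss models with non-degenerate
parameters, $\Lambda$ has a positive density on $(0,\infty)^I$. Thus (i) fails
for every choice of $A_1,\dots,A_k$. For these models the proof gives a local
statement as well: for almost every value of $X_C$, each non-zero polynomial
vanishes only on a null set of grids. So no identity appears even after
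restricting the conditional density to a small box or to the upper tail.
\end{example}

Section~\ref{sec:prep} states the auxiliary results, and
Section~\ref{sec:proofs} contains the proofs.

\section{Preparatory results on max-stable densities}\label{sec:prep}

In this section $X$ is simple max-stable with a density. By
\citet[Proposition~2.1]{deo16}, the restriction of $\Lambda$ to the face of any
non-empty $F\subset I$ then has a density $h_F$ on $(0,\infty)^F$, which can be
chosen homogeneous of order $-(|F|+1)$. We take $h_F=0$ unless $F$ is an extreme
direction. Put $\lambda_\emptyset=-V$ and, for non-empty $J\subset I$,
\begin{align}\label{eq:lambda}
\lambda_J(x)=\sum_{F\supset J}\int_{(0,x_{F\setminus J}]}h_F(x_J,y)\,\D y,
\qquad x\in(0,\infty)^I.
\end{align}
This function is homogeneous of order $-(|J|+1)$ and non-decreasing in
$x_{I\setminus J}$. We write $\lambda_j$ for $\lambda_{\{j\}}$. With $\Pi(M)$
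the set of partitions of $M\subset I$, let
\begin{align*}
W_M(x;t)=\sum_{\pi\in\Pi(M)}t^{|\pi|}\prod_{J\in\pi}\lambda_J(x),
\qquad W_\emptyset=1,
\end{align*}
where $0\cdot\infty=0$. By the same proposition, $f(x)=W_I(x;1)e^{-V(x)}$ is a
density of $X$, and we always use this version. Homogeneity gives
\begin{align}\label{eq:scaling}
W_M(x/t;1)=t^{|M|}W_M(x;t),\qquad f(x/t)=t^{|I|}W_I(x;t)\,e^{-tV(x)}.
\end{align}
The first lemma records standard rules of calculus in a form that needs no
smoothness.

\begin{lemma}\label{lem:calculus}
Let $M\subset I$.
\begin{enumerate}[a)]
\item Let $j\notin M$. On almost every line parallel to the $j$th axis,
$\lambda_M$ is locally absolutely continuous with derivative
$\lambda_{M\cup\{j\}}$.
\item For almost every $x_M$ and all $x_{I\setminus M}$,
\begin{align*}
\int_{(0,x_{I\setminus M}]}f(x_M,y)\,\D y=W_M(x;1)\,e^{-V(x)}.
\end{align*}
\end{enumerate}
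\end{lemma}

We shall combine part a) with an elementary fact. Suppose that, on almost every
line parallel to a given axis, a Borel function $\Phi$ is locally absolutely
continuous with derivative given by a Borel function $\Phi'$. Then
\begin{align}\label{eq:zero}
\Phi'=0\quad\text{almost everywhere on }\{\Phi=0\}.
\end{align}
Indeed, a function of one variable has at most countably many isolated zeros,
and its derivative vanishes at every other zero where it exists. Fubini's
theorem then gives \eqref{eq:zero}.

\begin{lemma}\label{lem:positive}
Let $J$ be a non-empty subset of an extreme direction.
\begin{enumerate}[a)]
\item $\PP(\lambda_J(X)>0)>0$.
\item For every $x_{I\setminus J}$, the set $\{x_J:\lambda_J(x)>0\}$ has
positive measure.
\item If $f$ is positive, each $\lambda_j$, $j\in I$, is bounded away from zero
on compact subsets of $(0,\infty)^I$.
\end{enumerate}
\end{lemma}

The next lemma supplies the hidden variable. It is the product rule for a
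product of distribution functions, as used for cumulative distribution networks
by \citet{hf08} and in the latent variable representation of \citet{sil15}. The
label $\ell$ is a relative of the hitting scenario of \citet{de13}.

\begin{lemma}\label{lem:mixture}
Suppose that every extreme direction is contained in one of the sets
$K_1,\dots,K_p\subset I$. Then
\begin{align*}
f(x)=\sum_\ell\prod_{s=1}^p g_{\ell,s}(x_{K_s})\qquad\text{almost everywhere,}
\end{align*}
where $g_{\ell,s}\ge0$ and $\ell$ runs through the maps $I\to\{1,\dots,p\}$ with
$j\in K_{\ell(j)}$ for all $j\in I$.
\end{lemma}

The core of Theorem~\ref{thm:main} is the following statement. Real numbers are
called \emph{algebraically independent} if no non-zero polynomial with integer
coefficients vanishes at them.

\begin{proposition}\label{prop:alg}
Let $A_1,\dots,A_k$ and $C$ be as in Theorem~\ref{thm:main}. Let
$J=\{j_1,\dots,j_k\}$ with $j_i\in A_i$, and set
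\begin{align*}
D=\{x\in(0,\infty)^I:\ 0<f(x)<\infty,\ \lambda_J(x)>0\}.
\end{align*}
Let $U_n$ be the set of pairs $(u,z)$ of an $n$-grid $u$ and a point
$z\in(0,\infty)^C$ such that $(u_r,z)\in D$ for all $r$. Then, for almost every
$(u,z)\in U_n$, the $n^k$ numbers $f(u_r,z)$ are algebraically independent.
\end{proposition}

\begin{remark}
The polynomials in Theorem~\ref{thm:main} have real coefficients that may depend
arbitrarily on $z$, so they cannot be followed along a ray. We shall eliminate
these coefficients by passing to a larger grid.
\end{remark}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:calculus}]
For $J\ne\emptyset$, let $\bar\lambda_J(x_J)$ be the value of \eqref{eq:lambda}
at $x_{I\setminus J}=\infty$. It is a density of the locally finite measure
$\Lambda(y_J\in\cdot)$ on $(0,\infty)^J$, and $\bar\lambda_j(s)=s^{-2}$. Call
$x_M$ \emph{regular} if $\bar\lambda_J(x_J)<\infty$ for all non-empty
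$J\subset M$. Almost every $x_M$ is regular. For $j\notin M$ and
$\emptyset\neq J\subset M$, Tonelli's theorem gives
\begin{align}
\lambda_J(x)&=\lambda_J(x)|_{x_j=0}
+\int_0^{x_j}\lambda_{J\cup\{j\}}(s,x_{I\setminus\{j\}})\,\D s,\label{eq:int1}\\
V(x)&=V(x)|_{x_j=\infty}
+\int_{x_j}^\infty\lambda_j(s,x_{I\setminus\{j\}})\,\D s.\label{eq:int2}
\end{align}
All terms are finite when $x_M$ is regular, which proves a).

Let $x_M$ be regular. By the product rule, $W_M(x;1)e^{-V(x)}$ is locally
absolutely continuous in $x_j$ with derivative $W_{M\cup\{j\}}(x;1)e^{-V(x)}$.
It tends to zero as $x_j\to0$, since $W_M$ stays bounded and $V(x)\ge1/x_j$.
Hence it is the integral of that derivative over $(0,x_j]$. Moreover,
\eqref{eq:int1} with $x_{I\setminus J}=\infty$ shows that $(x_M,s)$ is regular
for almost every value $s$ of the $j$th coordinate. Downward induction from
$M=I$ now gives b) for all regular $x_M$.
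\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:positive}]
a) Let $F\supset J$ be an extreme direction. By Lemma~\ref{lem:calculus}\,b),
the density of $X_F$ is positive almost everywhere on $\{h_F>0\}$. Since
$\lambda_F(x)\ge h_F(x_F)$, we get $\PP(\lambda_F(X)>0)>0$. Adding the elements
of $F\setminus J$ one at a time, Lemma~\ref{lem:calculus}\,a) and
\eqref{eq:zero} show that $\lambda_F=0$ almost everywhere on $\{\lambda_J=0\}$.
The claim follows because $X$ has a density.

b) The integral of $\lambda_J(x)$ over $x_J$ equals $\Lambda(E)$, where
\[
E=\{y:\ y_j>0\text{ for all }j\in J,\ y_{I\setminus J}\le x_{I\setminus J}\}.
\]
As $t\to\infty$, the sets $tE$ increase to a set that contains a charged face.
By homogeneity, $\Lambda(E)>0$.

c) The quantity $x_j^2\lambda_j(x)=\lambda_j(x/x_j)$ is a non-decreasing
function of the ratios $x_i/x_j$. If it vanished at $x$, the integral in
\eqref{eq:int2} would vanish. This would give
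$\PP(X_j>x_j,\,X_{I\setminus\{j\}}\le x_{I\setminus\{j\}})=0$, which is
impossible for positive $f$. So $\lambda_j>0$ everywhere, and the same
monotonicity gives the bound on compact sets.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mixture}]
Assign each extreme direction to one set $K_s$ that contains it, and let
$\Lambda^s$ be the restriction of $\Lambda$ to the faces assigned to $K_s$.
Define $V^s$, $\lambda^s_J$ and $W^s_M$ from $\Lambda^s$ as before. These
functions depend only on $x_{K_s}$, and $W^s_M=0$ unless $M\subset K_s$. We have
$V=\sum_sV^s$ and $\lambda_J=\sum_s\lambda_J^s$. Expanding the products in $W_I$
gives a sum over partitions of $I$ whose blocks carry labels $s$. Such a
labelled partition is the same as a map $\ell:I\to\{1,\dots,p\}$ together with a
partition of each $\ell^{-1}(s)$. Therefore
\[
f(x)=\sum_\ell\prod_{s=1}^pW^s_{\ell^{-1}(s)}(x;1)\,e^{-V^s(x)},
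\]
and only maps with $\ell^{-1}(s)\subset K_s$ for all $s$ contribute.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
\emph{Step 1: for almost every $(u,z)\in U_n$, the numbers $V(u_r,z)$ are
linearly independent over $\ZZ$.}
Fix integers $m_r$, $r\in\{1,\dots,n\}^k$, and an index $r^*$ with
$m_{r^*}\ne0$. For $i=0,\dots,k$, set
\begin{align*}
\Phi_i(u,z)=\sum_{r:\ r_1=r_1^*,\dots,r_i=r_i^*}
m_r\,\lambda_{\{j_1,\dots,j_i\}}(u_r,z).
\end{align*}
In particular,
\begin{align*}
\Phi_0(u,z)=-\sum_rm_rV(u_r,z),\qquad
\Phi_k(u,z)=m_{r^*}\lambda_J(u_{r^*},z).
\end{align*}
Each map $(u,z)\mapsto(u_r,z)$ is a coordinate projection, so it pulls null sets
back to null sets. Let $\xi$ be the coordinate $j_i$ of the grid point
$u_{i,r_i^*}$. Only the terms of $\Phi_{i-1}$ with $r_i=r_i^*$ involve $\xi$. By
Lemma~\ref{lem:calculus}\,a), on almost every line in the direction of $\xi$,
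the function $\Phi_{i-1}$ is locally absolutely continuous with derivative
$\Phi_i$. Applying \eqref{eq:zero} $k$ times, we find that $\Phi_k=0$ almost
everywhere on $\{\Phi_0=0\}$. But $\Phi_k\ne0$ on $U_n$, so
$U_n\cap\{\Phi_0=0\}$ is a null set. There are only countably many choices of
$(m_r)$, and Step~1 follows.

\emph{Step 2: scaling.}
Let $U_n'\subset U_n$ be the set on which the linear independence holds. By
homogeneity and \eqref{eq:scaling}, it is invariant under
$(u,z)\mapsto(u/t,z/t)$. Let $Q(T)=\sum_mc_m\prod_rT_r^{m_r}$ be a non-zero
polynomial with integer coefficients, written with distinct exponent vectors $m$
and $c_m\neq0$. For $(u,z)\in U_n'$, \eqref{eq:scaling} gives
\begin{align*}
Q\big((f(u_r/t,z/t))_r\big)
=\sum_mc_m\,p_m(t)\exp\Big(-t\sum_rm_rV(u_r,z)\Big),
\end{align*}
where $p_m(t)=\prod_r\{t^{|I|}W_I(u_r,z;t)\}^{m_r}$. Each $p_m$ is a non-zero
polynomial, because $0<f(u_r,z)<\infty$. The exponential rates are pairwise
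distinct, so the term with the smallest rate dominates as $t\to\infty$. The
displayed function of $t$ is therefore analytic and not identically zero, and it
has at most countably many zeros.

Thus the subset of $U_n'$ on which $Q$ vanishes meets each ray in a countable
set. By polar coordinates it is a null set. A union over the countably many $Q$
finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $z$ in a set of probability one under the law of $X_C$, the conditional
density $f(\,\cdot\mid z)$ is a positive multiple of $f_z:=f(\,\cdot\,,z)$.
Multiplication by a positive constant does not affect whether a function
satisfies a polynomial identity, so we work with $f_z$.

(i)$\Rightarrow$(ii). Apply Lemma~\ref{lem:mixture} with $K_i=I\setminus A_i$.

(ii)$\Rightarrow$(iii). For fixed $z$, the value of $g_{\ell,i}$ at the node
$u_r$ does not depend on $r_i$. Hence, for almost every $(u,z)$, the $n^k$
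entries of $f_z[u]$ are fixed polynomials in $Nkn^{k-1}$ quantities. If $n>Nk$,
there are more polynomials than variables. They are then algebraically
dependent, which provides $Q$.

(iii)$\Rightarrow$(i) and the last assertion. Suppose that an extreme direction
meets every $A_i$. Choose $J=\{j_1,\dots,j_k\}$ inside it with $j_i\in A_i$, and
let $D$ and $U_n$ be as in Proposition~\ref{prop:alg}. Denote their sections at
$z$ by $D_z$ and $U_{n,z}$. Let $Z$ be the set of those $z$ for which
\begin{itemize}
\item $D_z$ has positive measure, and
\item for every $n$ and almost every $u\in U_{n,z}$, the entries of $f_z[u]$ are
algebraically independent.
\end{itemize}
The second property holds for almost every $z$, by Proposition~\ref{prop:alg}
and Fubini's theorem. Lemma~\ref{lem:positive}\,a) gives $\PP(X\in D)>0$, and so
$\PP(X_C\in Z)>0$. If $f$ is positive, Lemma~\ref{lem:positive}\,b) gives
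$\PP(X_C\in Z)=1$. It remains to show that $f_z$ satisfies no polynomial
identity when $z\in Z$.

First, $U_{n,z}$ has positive measure for every $n$. Indeed, by Lebesgue's
density theorem there is an axis-parallel cube in which $D_z$ has relative
measure greater than $1-n^{-k}$. Draw the grid points independently and
uniformly from the projections of this cube to $E_1,\dots,E_k$. Each node is
then uniform on the cube, and by the union bound all nodes lie in $D_z$ with
positive probability.

Now let $Q=\sum_{b=1}^pc_b\mu_b$ be a real polynomial in $n^k$ variables, with
distinct monomials $\mu_b$ and non-zero coefficients $c_b$. Put
$\mathcal G=\{u:Q(f_z[u])=0\}$. We identify a $pn$-grid with a $p$-tuple
$(u^1,\dots,u^p)$ of $n$-grids by dividing its points in each $E_i$ into $p$
consecutive groups. The tables $f_z[u^1],\dots,f_z[u^p]$ then occupy disjoint
sets of cells of the large table. On $\mathcal G^p$ we have
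\begin{align}\label{eq:det}
\det\big(\mu_b(f_z[u^a])\big)_{a,b=1}^p=0,
\end{align}
since the matrix annihilates the vector $(c_b)$. The left-hand side is a
polynomial with integer coefficients in the entries of the large table. This
polynomial is non-zero, because different rows involve disjoint variables and so
its $p!$ terms are distinct monomials. As $z\in Z$, it follows from
\eqref{eq:det} that $\mathcal G^p\cap U_{pn,z}$ is a null set. Since $U_{pn,z}$
has positive measure, $\mathcal G$ cannot have full measure. This proves the
theorem.

If $h_I>0$ almost everywhere, then $D$ has full measure, and so has $U_{pn,z}$
for almost every $z$. In that case $\mathcal G$ is a null set, as claimed in
Example~\ref{ex:models}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hidden}]
If the subvectors are independent, then by \eqref{eq:indep} every extreme
direction lies in one of the sets $K_i=A_i\cup C$. Lemma~\ref{lem:mixture}
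writes $f$ as a sum of $k^{|C|}$ products $\prod_ig_{\ell,i}(x_{A_i},x_C)$. Let
$(X,L)$ have these terms as its joint density. Then the subvectors are
conditionally independent given $(X_C,L)$.

Conversely, suppose that such an $L$ exists, and fix $i\ne j$. Summing over the
values of $L$ shows that the density of the simple max-stable vector
$X_{A_i\cup A_j\cup C}$ is a finite sum of products
$g(x_{A_i},x_C)\,g'(x_{A_j},x_C)$. Theorem~\ref{thm:main} with two sets gives
$X_{A_i}\ci X_{A_j}$. Hence no extreme direction of $X$ meets two of the sets
$A_i$. By \eqref{eq:indep}, each $X_{A_i}$ is independent of all the others
taken together.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gibbs}]
Sufficiency follows by normalizing the non-zero terms in
Lemma~\ref{lem:mixture}. For necessity, suppose that $f$ is such a mixture and
that an extreme direction $F$ lies in no $K_s$. Then $|F|\ge2$. Let
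$A_1,\dots,A_k$ be the singletons of $F$. Each $K_s$ misses one of them, so
grouping the factors gives (ii) of Theorem~\ref{thm:main}. But $F$ violates (i),
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quant}]
By \eqref{eq:indep} there are $a\in A$ and $b\in B$ such that $X_a$ and $X_b$
are dependent. Passing to the margins on $\{a,b\}\cup C$ preserves the
assumptions and does not increase the distance. So we may assume $A=\{a\}$ and
$B=\{b\}$. We shall find a matrix of order $N+1$ that is diagonally dominant for
$X$, after rescaling, and singular for $Y$. Below, $c_1,\dots,c_5$ are positive
constants that depend on neither $N$ nor $Y$, and $\one=(1,\dots,1)$.

\emph{Step 1: the grid.}
The measure $\nu=\Lambda((y_a,y_b)\in\cdot\,,\ y_C\le\one)$ on $(0,\infty)^2$
has density $\lambda_{\{a,b\}}(\,\cdot\,,\one)$. By
Lemma~\ref{lem:positive}\,b), this density has a Lebesgue point
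$(\alpha,\beta)$ at which it is positive. Put
\begin{align*}
\alpha_i=e^{-i/N}\alpha,\qquad\beta_i=e^{-i/N}\beta,\qquad i=0,\dots,N,
\end{align*}
and $R_{ij}=(\alpha_i,\alpha_{i-1}]\times(\beta_j,\beta_{j-1}]$ for
$1\le i,j\le N$. By Lebesgue's differentiation theorem,
$\nu(R_{11})\ge\delta:=c_1/N^2$ for all $N$. Homogeneity gives
$\nu(sR)\ge\nu(R)$ for $0<s\le1$, so $\nu(R_{ii})\ge\delta$ for all $i$.

Choose a set $Z\subset[1,2]^C$ of positive measure on which the functions
$\bar\lambda_J$, $\emptyset\ne J\subset C$, from the proof of
Lemma~\ref{lem:calculus} are bounded. Fix $z\in Z$ and put
$v_{ij}=V(\alpha_i,\beta_j,z)$. All the points $(\alpha_i,\beta_j,z)$ lie in one
compact set. Using Lemma~\ref{lem:positive}\,c) for the partition of $C$ into
singletons, we get
\begin{align}\label{eq:bounds}
v_{ij}\le c_2,\qquad
c_3t^{|C|}\le W_C(\alpha_i,\beta_j,z;t)\le c_4t^{|C|}\qquad(t\ge1).
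\end{align}

\emph{Step 2: rescaling rows and columns.}
For $i\ge1$ let $\eta_i(j)=v_{ij}-v_{i-1,j}$. Then
\begin{align*}
\eta_i(j-1)-\eta_i(j)=\Lambda\big((y_a,y_b)\in R_{ij},\ y_C\le z\big),
\end{align*}
which is non-negative, and at least $\delta$ when $j=i$. Define
\begin{align*}
r_0=0,\qquad r_i=r_{i-1}+\eta_i(i)+\delta/2,\qquad s_j=v_{jj}-r_j,
\end{align*}
and $d_{ij}=v_{ij}-r_i-s_j$. Then $d_{jj}=0$. The increment
$d_{ij}-d_{i-1,j}=\eta_i(j)-\eta_i(i)-\delta/2$ is at most $-\delta/2$ for
$i\le j$ and at least $\delta/2$ for $i>j$. Consequently
\begin{align}\label{eq:monge}
d_{ij}\ge|i-j|\,\delta/2\qquad\text{and}\qquad r_i+s_j\le v_{ij}\le c_2.
\end{align}

\emph{Step 3: comparison.}
By Lemma~\ref{lem:calculus}\,b) and \eqref{eq:scaling}, the measure
$\PP(tX_a\le\alpha_i,\ tX_b\le\beta_j,\ tX_C\in\D z)$ has density
\begin{align*}
P_{ij}(z)=W_C(\alpha_i,\beta_j,z;t)\,e^{-tv_{ij}}.
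\end{align*}
Take $t=c_5N^2$, with $c_5\ge1$ so large that
$2c_4/(e^{c_1c_5/2}-1)\le c_3/2$. By \eqref{eq:bounds} and \eqref{eq:monge}, in
each row of the matrix $(P_{ij}(z)e^{t(r_i+s_j)})_{i,j=0}^N$ the diagonal entry
exceeds the sum of the other entries by at least $c_3/2$. A strictly diagonally
dominant matrix is invertible. Hence every singular matrix $P'$ of order $N+1$
satisfies
\begin{align}\label{eq:far}
\sum_{i,j}|P_{ij}(z)-P'_{ij}|\ \ge\ \tfrac12c_3\,e^{-c_2t}.
\end{align}

Let $P'_{ij}(z)$ be the density of the absolutely continuous part of the
corresponding measure for $Y$. It equals
$\PP(tY_a\le\alpha_i,\,tY_b\le\beta_j\mid tY_C=z)$ times a function of $z$
alone. Conditioning on $L$ shows that $P'(z)$ has rank at most $N$ for almost
every $z$. If $\varepsilon$ is the supremum in the theorem, then
$\int|P_{ij}-P'_{ij}|\,\D z\le2\varepsilon$ for all $i,j$. Integrating
\eqref{eq:far} over $Z$ gives
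\[
2(N+1)^2\varepsilon\ \ge\ \tfrac12c_3\,\mathrm{Leb}(Z)\,e^{-c_2c_5N^2},
\]
and the assertion follows for a suitable $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Sufficiency is clear. Suppose that $f$ is a product of pair potentials. By
Corollary~\ref{cor:gibbs}, every extreme direction has at most two elements.
Join $i$ and $j$ by an edge if $\{i,j\}$ is an extreme direction. By
\eqref{eq:indep}, the connected components of this graph give independent
subvectors. We must show that they have at most two vertices.

Write $h_{lj}$ for $h_{\{l,j\}}$ with the coordinate $l$ first. Then
\eqref{eq:lambda} becomes
\begin{align*}
q_l(x):=x_l^2\lambda_l(x)=c_l+\sum_{j\ne l}a_{lj}(x_j/x_l),\qquad
a_{lj}(\rho)=\int_0^\rho h_{lj}(1,w)\,\D w,
\end{align*}
with constants $c_l\ge0$. The function $a_{lj}$ is continuous and
non-decreasing, with $a_{lj}(0)=0$. Its limit $\bar a_{lj}\le1$ at infinity is
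positive exactly when $l$ and $j$ are adjacent. By
Lemma~\ref{lem:positive}\,c), $q_l>0$ everywhere.

For $S\subset I$ and two points $x,x'$, put
$\Delta_Sg=\sum_{T\subset S}(-1)^{|T|}g(x'_T,x_{I\setminus T})$. Let $|S|\ge3$.
Then $\Delta_SV=0$, and $\Delta_S\log f=0$ for almost every $(x,x')$. So, for
almost every $(x,x')$, the latter identity holds at $(x/t,x'/t)$ for almost
every $t$. By \eqref{eq:scaling}, $t^{-2|I|}e^{tV(x)}f(x/t)$ tends to
$\prod_l\lambda_l(x)$ as $t\to\infty$. Passing to the limit and using
continuity, we obtain
\begin{align}\label{eq:three}
\sum_{l\in I}\Delta_S\log q_l=0\qquad\text{for all $x,x'$ and all $|S|\ge3$.}
\end{align}

\emph{Step 1: every component is complete.}
Otherwise there are distinct non-adjacent vertices $i,j$ with a common
neighbour. Take $x_i'<x_i$ and $x_j'<x_j$. The function $q_i$ does not involve
$x_j$, and $q_j$ does not involve $x_i$. Hence
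\begin{align}\label{eq:two}
\sum_{l\in I}\Delta_{\{i,j\}}\log q_l
=\sum_{l\ne i,j}\log\frac{q_l'\,(q_l'+\alpha_l+\beta_l)}
{(q_l'+\alpha_l)(q_l'+\beta_l)}.
\end{align}
Here $q_l'$ is the value of $q_l$ at $(x_i',x_j',x_{I\setminus\{i,j\}})$, and
$\alpha_l,\beta_l\ge0$ are the increments of $a_{li}$ and $a_{lj}$. By
\eqref{eq:three}, the sum \eqref{eq:two} does not depend on
$x_{I\setminus\{i,j\}}$.

Every term on the right is non-positive. If $x_{I\setminus\{i,j\}}=\one$ and the
two intervals are wide enough, the term of the common neighbour is negative.
Keep these intervals, and let $x_{I\setminus\{i,j\}}=\varepsilon\one$ with
$\varepsilon\to0$. Then $\alpha_l,\beta_l\to0$, while eventually
$q_l'\ge q_l(\one)>0$. So \eqref{eq:two} tends to zero, a contradiction.

\emph{Step 2: an identity on a large component.}
Suppose that a component $K$ has at least three vertices. We use
\eqref{eq:three} with $S=K$ and $x'=\varepsilon\one<x$; only the indices
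$l\in K$ contribute. From $\log q=\int_0^\infty(e^{-s}-e^{-sq})\,\D s/s$ we get
$(-1)^{|K|}\Delta_K\log q_l=g_l(x_l)-g_l(\varepsilon)$, where
\begin{align*}
g_l(v)=\int_0^\infty e^{-sc_l}\prod_{j\in K\setminus\{l\}}
\Big(e^{-sa_{lj}(\varepsilon/v)}-e^{-sa_{lj}(x_j/v)}\Big)\frac{\D s}{s}.
\end{align*}
Thus $\sum_lg_l(x_l)=\sum_lg_l(\varepsilon)$. As $\varepsilon\downarrow0$, the
integrands on both sides are non-negative and increase. The limiting integrand
of $g_l(\varepsilon)$, including the factor $1/s$, does not depend on $x$ and is
at most $e^{-sq_l(\one)}$. By monotone convergence there is a finite constant
$\Gamma$ such that
\begin{align}\label{eq:const}
\sum_{l\in K}\int_0^\infty e^{-sc_l}\prod_{j\in K\setminus\{l\}}
\Big(1-e^{-sa_{lj}(x_j/x_l)}\Big)\frac{\D s}{s}=\Gamma
\qquad\text{for all }x.
\end{align}
Since $K$ is complete, all $a_{lj}(x_j/x_l)$, $j\in K\setminus\{l\}$, are
positive for small $x_l$. The $l$th integral would then diverge if $c_l=0$. So
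$c_l>0$ for all $l\in K$, and the $l$th integrand in \eqref{eq:const} is
dominated by the integrable function $e^{-sc_l}$.

\emph{Step 3: concavity.}
Fix distinct $i,j\in K$. In \eqref{eq:const}, put $x_i=1$ and $x_j=\rho$ and let
the other coordinates tend to infinity. The terms with $l\ne i,j$ vanish in the
limit, and we are left with
\begin{align}\label{eq:curve}
\varphi_i\big(a_{ij}(\rho)\big)+\varphi_j\big(a_{ji}(1/\rho)\big)=\Gamma,
\qquad\rho>0,
\end{align}
where
\begin{align*}
\varphi_i(v)=\int_0^\infty(1-e^{-sv})\,e^{-sc_i}
\prod_{l\in K\setminus\{i,j\}}\big(1-e^{-s\bar a_{il}}\big)\frac{\D s}{s}
\end{align*}
and $\varphi_j$ is defined likewise. Both functions are continuous, increasing
and strictly concave on $[0,\infty)$, and they vanish at zero. Letting
$\rho\to\infty$ and $\rho\to0$ in \eqref{eq:curve} gives
$\varphi_i(\bar a_{ij})=\varphi_j(\bar a_{ji})=\Gamma$.

Choose $\rho$ with $a_{ij}(\rho)=\bar a_{ij}/2$. As $h_{ij}$ is homogeneous of
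order $-3$,
\begin{align*}
a_{ji}(1/\rho)=\int_\rho^\infty w\,h_{ij}(1,w)\,\D w
\ \ge\ \frac{\rho\,\bar a_{ij}}2
\ \ge\ \int_0^\rho w\,h_{ij}(1,w)\,\D w=\bar a_{ji}-a_{ji}(1/\rho).
\end{align*}
Hence $a_{ji}(1/\rho)\ge\bar a_{ji}/2$. By strict concavity, each of the two
terms in \eqref{eq:curve} exceeds $\Gamma/2$. This contradiction shows that no
component has more than two vertices.
\end{proof}

{\footnotesize
\begin{thebibliography}{99}

\bibitem[Am\'endola et~al.(2026)]{acgr26}
Am\'endola, C., Coons, J.~I., Grosdos, A. and R\"ottger, F. (2026). Algebraic
statistics of H\"usler--Reiss graphical models in multivariate extremes.
arXiv:2603.02191.

\bibitem[Am\'endola et~al.(2022)]{aklt22}
Am\'endola, C., Kl\"uppelberg, C., Lauritzen, S. and Tran, N.~M. (2022).
Conditional independence in max-linear Bayesian networks. \emph{Ann. Appl.
Probab.} 32, 1--45.

\bibitem[Dawid(1979)]{daw79}
Dawid, A.~P. (1979). Conditional independence in statistical theory.
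\emph{J. R. Stat. Soc. B} 41, 1--31.

\bibitem[Dombry et~al.(2016)]{deo16}
Dombry, C., Engelke, S. and Oesting, M. (2016). Asymptotic properties of the
maximum likelihood estimator for multivariate extreme value distributions.
arXiv:1612.05178.

\bibitem[Dombry and Eyi-Minko(2013)]{de13}
Dombry, C. and Eyi-Minko, F. (2013). Regular conditional distributions of
continuous max-infinitely divisible random fields. \emph{Electron. J. Probab.}
18(7), 1--21.

\bibitem[Drton et~al.(2009)]{dss09}
Drton, M., Sturmfels, B. and Sullivant, S. (2009). \emph{Lectures on Algebraic
Statistics}. Birkh\"auser.

\bibitem[Engelke and Hitz(2020)]{eh20}
Engelke, S. and Hitz, A.~S. (2020). Graphical models for extremes.
\emph{J. R. Stat. Soc. B} 82, 871--932.

\bibitem[Engelke et~al.(2022)]{eis22}
Engelke, S., Ivanovs, J. and Strokorb, K. (2022). Graphical models for infinite
measures with applications to extremes. arXiv:2211.15769.

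\bibitem[Gissibl and Kl\"uppelberg(2018)]{gk18}
Gissibl, N. and Kl\"uppelberg, C. (2018). Max-linear models on directed acyclic
graphs. \emph{Bernoulli} 24, 2693--2720.

\bibitem[Huang and Frey(2008)]{hf08}
Huang, J.~C. and Frey, B.~J. (2008). Cumulative distribution networks and the
derivative-sum-product algorithm. In \emph{Uncertainty in Artificial
Intelligence}. arXiv:1206.3259.

\bibitem[Lalancette(2023)]{lal23}
Lalancette, M. (2023). On pairwise interaction multivariate Pareto models.
arXiv:2306.12074.

\bibitem[Lauritzen(1996)]{lau96}
Lauritzen, S.~L. (1996). \emph{Graphical Models}. Oxford University Press.

\bibitem[Papastathopoulos and Strokorb(2016)]{ps16}
Papastathopoulos, I. and Strokorb, K. (2016). Conditional independence among
max-stable laws. \emph{Statist. Probab. Lett.} 108, 9--15. arXiv:1506.03927.

\bibitem[Resnick(2008)]{res08}
Resnick, S.~I. (2008). \emph{Extreme Values, Regular Variation and Point
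Processes}. Springer.

\bibitem[Silva(2015)]{sil15}
Silva, R. (2015). Bayesian inference in cumulative distribution fields.
arXiv:1511.02796.

\end{thebibliography}
}

\end{document}
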